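# Group Retention under Repeated Fair Retraining: Group-Aware Parity Settles, Group-Blind Parity Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Misclassified users tend to leave. Their departure changes both the size of each demographic group and the feature distribution inside it, so a fairness constraint imposed on the current users moves in response to earlier decisions. We study where repeated fair retraining leads, and find that the answer depends on whether the classifier may use the sensitive attribute.

If it may, and labels are not arbitrarily close to deterministic, then retraining under statistical parity or equal opportunity always converges. This holds for any number of groups, any family of thresholded scores and any strength of feedback. If it may not, retraining under statistical parity can simulate any Turing machine, already with two groups and one real feature. It is then undecidable whether a group keeps exactly half of the user base forever or falls to nearly the smallest share the dynamics allow. Complete knowledge of the user dynamics is therefore not enough to evaluate a fairness criterion. Imposing parity on arrivals instead of current users restores convergence.

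## 1 Introduction

A deployed classifier helps select its own future training data. A speech recognizer loses the speakers it misunderstands, and its next version is trained on those who stayed. Hashimoto et al. [1] showed that this loop can amplify representation disparity. Zhang, Khalili, Tekin and Liu [2] showed that imposing a common fairness criterion in every round does not prevent the amplification. They concluded that a criterion should be chosen from a model of how users react.

The convergence theorem of [2] concerns two groups with fixed feature distributions. However, those who leave are not a random sample of their group. For distributions that change, [2] obtains its conclusions by assuming inequalities on the unknown trajectory at every time step. The difficulty is that yesterday's fair classifier need not be fair on today's users, so retraining can be forced to a worse model.

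We ask whether fair retraining settles when the distributions are reshaped by departures, and whether its effect on representation can be determined from the model. We use the simplest individual version of the dynamics in [1, 2]: a user stays with probability $r$ if classified correctly and with probability $s<r$ otherwise.

- **Group-aware decisions settle** (Theorem 1). Under a label-noise assumption, the total change in the population over the infinite horizon is bounded. The bound does not depend on the number of groups, the dimension or the model family.
- **Group-blind parity need not settle**, whatever $r$ and $s$ are (Theorem 2). This setting combines two criteria of [2], a common decision rule and statistical parity. It is the usual formalization of avoiding both disparate treatment and disparate impact [3, 4].
- **The long-run impact of group-blind parity is undecidable** (Theorems 3 and 4). For $s=0$, no algorithm can tell the best possible outcome for a group from the worst.

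The closest convergence results for fair retraining are [2] and [5]; the latter requires strong convexity and weak feedback. The comparison of aware and blind classifiers in [4] is static. Appendix B discusses further work.

Section 2 sets up the model, Section 3 states the results and two remedies, and Section 4 concludes. Notation and proofs are in the appendices.

## 2 Problem Formulation

A user has a feature $x\in\mathbb R^d$, a group $k$ from a finite set, and a label $y\in\{-1,+1\}$. These stay fixed while the user is in the system. Let $\beta(x,k,y)$ be the density of arrivals per round and $n_t(x,k,y)$ the density of users in round $t$. Their totals over group $k$ are $\beta_k$ and $N_k(t)$. Every group has arrivals of both labels. The symbol $\int$ integrates over all variables of the integrand, and $\|\cdot\|$ is the $L^1$ norm.

In round $t$ a rule $h_t(x,k)\in\{-1,+1\}$ rejects or accepts each user. For constants $0\le s<r<1$,

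$$n_{t+1}=\pi_t\,n_t+\beta,\qquad \pi_t=\begin{cases}r&\text{if }h_t(x,k)=y,\\ s&\text{otherwise.}\end{cases}\tag{1}$$

We assume that

$$\beta\le n_t\le \beta/(1-r)\tag{2}$$

holds for $t=1$. It then holds for all $t$.

Summing (1) over a group gives $N_k(t+1)=N_k(t)\nu(L_{k,t})+\beta_k$, where $L_{k,t}$ is the group's error rate and $\nu(L)=r-(r-s)L$. This is the accuracy-driven model of [1, 2]. Equation (1) also specifies who leaves, so it replaces the separate reshaping rules postulated in [2].

A *one-shot fair decision* minimizes the number of errors on $n_t$ subject to a fairness criterion. Equivalently, it maximizes $\int yh\,n_t$. We consider the three criteria whose dynamics are analyzed in [2], and one combination of them.

1. `Simple`: all groups use the same rule.
2. `EqOpt`: all groups have the same true positive rate under $n_t$. The version with false positive rates is symmetric.
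3. `StatPar`: all groups have the same acceptance rate under $n_t$.
4. `BlindPar`: both `Simple` and `StatPar` hold.

Under `EqOpt` and `StatPar` the rules are *group-aware*. Each group has its own score $g_k$, chosen from an arbitrary fixed family, and its own threshold $\theta_k\in[-\infty,\infty]$. A user is accepted when $g_k(x)\ge\theta_k$. We require only that scores are real-valued and that their level sets have zero arrival mass. Examples are the threshold rules of [2] and the class of all measurable rules.

We say that the process **settles** if $\sum_t\|n_{t+1}-n_t\|<\infty$.

**Assumption 1.** There is $\eta>0$ such that $\beta(x,k,y)\ge\eta\,\beta(x,k,-y)$ for all $x,k,y$.

## 3 Analysis of Group Representation in the Sequential Setting

### 3.1 Group-aware decisions

**Theorem 1.** [Fair retraining settles] *Normalize $\int\beta=1$. Consider any sequence of one-shot fair decisions under `Simple`, `EqOpt` or `StatPar`, with ties broken arbitrarily.*

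*(i) For every group, $\sum_t (N_k(t+1)-N_k(t))^2<\infty$. In particular, group sizes cannot cycle.*

*(ii) Under Assumption 1, there is a constant $K$ depending only on $r$ and $s$ such that*

$$\sum_t\|n_{t+1}-n_t\|\le \frac K\eta,\qquad \sum_t\int\mathbf 1(h_{t+1}\ne h_t)\,\beta\le \frac K\eta .$$

*Hence $h_t$ converges to a rule $h_\infty$ for almost every arrival. If $L_k$ is the error rate of $h_\infty$ on the arrivals of group $k$, then*

$$N_k(t)\to\beta_k\Big(\frac{1-L_k}{1-r}+\frac{L_k}{1-s}\Big).$$

*(iii) If the feasible set does not depend on $t$, as under `Simple`, then (ii) holds without Assumption 1 and with $K$ in place of $K/\eta$.*

The second bound in (ii) says that the decision for a random user type is reversed at most $K/\eta$ times in expectation, over all time.

The main case is `StatPar`. An aware learner can repair a parity violation inside each group, by moving that group's threshold. The repair can lose accuracy. Nevertheless, accuracy multiplied by the population size, with a quadratic correction, increases up to summable errors. This potential is given in (5).

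### 3.2 The group-blind one-shot problem

For `BlindPar` we take two groups $a,b$, a real feature, and all measurable rules $h(x)$. At a feature value $x$, let $n(x)$ be the density of all current users. Let $M(x)$ be the density of positives minus that of negatives, and $D(x)$ the density of group $a$ minus that of group $b$. Put $\bar D=(N_a-N_b)/(N_a+N_b)$. The one-shot problem is

$$\max_h\int hM\quad\text{s.t.}\quad\int h\,(D-\bar Dn)=0.\tag{3}$$

Its solutions have a standard Neyman–Pearson form (cf. [6]).

**Lemma 1.** *Let $S_\lambda=M-\lambda(D-\bar Dn)$. If $h$ is feasible and $hS_\lambda>0$ almost everywhere for some $\lambda$, then $h$ is the unique solution of (3) up to null sets. Conversely, if $D-\bar Dn$ is not almost everywhere zero, then solutions exist, and each satisfies $hS_\lambda\ge0$ almost everywhere for some $\lambda$.*

When features reveal little about the group, parity is expensive and $|\lambda|$ is large. The learner then gains from misclassifying certain users. Once they have left, it gains from the opposite decision.

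**Theorem 2.** [Blind parity need not settle] *For all $0\le s<r<1$ there is an arrival density satisfying Assumption 1 such that, starting from $n_1=\beta$, no sequence of one-shot `BlindPar` decisions settles.*

### 3.3 Impact of group-blind parity on long-run representation

In a *finite instance*, the feature ranges over a bounded interval, and $\beta$ and $n_1$ are piecewise linear in $x$. There are finitely many pieces, and all coefficients and breakpoints are rational. In this subsection $s=0$, and $r\in(0,1)$ is any fixed rational number.

**Theorem 3.** [Simulation] *Let $F_j(z)=F_j(0)+\sum_{i=1}^m f_{ij}(z_i)$ for $j=1,\dots,m$, where the $f_{ij}$ are continuous and piecewise linear and all data are rational. Suppose the orbit $z(\tau+1)=F(z(\tau))$ of a rational point $z(0)$ stays in $[0,1]^m$. Put $T=12m^2+6$.*

*One can compute a finite instance satisfying Assumption 1, unit intervals $I_i$ and integers $t_i$ with the following property. The `BlindPar` decision is unique in every round, and for every $\tau\ge1$ the part of $I_i$ accepted in round $(\tau-1)T+t_i$ has length exactly $z_i(\tau)$.*

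Taking the tent map for $F$ gives chaotic decisions. Taking a recurrent network gives our main negative result.

**Theorem 4.** [Long-run representation is undecidable] *Given a Turing machine $\mathcal M$ and a rational $\varepsilon>0$, one can compute a finite instance that satisfies Assumption 1 and $|\beta_a/\beta_b-(1-r)|\le\varepsilon$, has a unique `BlindPar` decision in every round, and behaves as follows.*

*(i) If $\mathcal M$ does not halt, then $N_a(t)=N_b(t)$ for all $t$, and the process does not settle.*

*(ii) If $\mathcal M$ halts, then the process settles, and $\lim_t N_a(t)/N_b(t)\le(1-r)^2+\varepsilon$.*

By (2), any decisions whatever keep $N_a/N_b$ between $(1-r)\beta_a/\beta_b$ and $(1-r)^{-1}\beta_a/\beta_b$. As $\varepsilon\to0$, the two cases of Theorem 4 approach the two ends of this range. For $r=0.9$, group $a$ either holds 50% of the user base forever or ends below 1%.

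The time of the collapse has no computable bound in terms of the instance, since such a bound would decide halting. By Theorem 1, the same instances all settle once the classifier may see the group.

### 3.4 Potential mitigation

Theorem 1 offers two ways to guarantee that the process settles.

The first is to allow group-specific thresholds. Global optimization is not needed for this. The proof of part (ii) uses only that each new fair model is at least as accurate as the previous model with repaired thresholds.

The second applies when decisions must be blind: require parity on the arrival distribution $\beta$ instead of on $n_t$. The feasible set is then fixed, and part (iii) applies.

Neither remedy makes the limit equitable. As observed in [2], equalizing the groups' error rates gives $N_a/N_b\to\beta_a/\beta_b$, and this remains true under (1).

## 4 Conclusion

When misclassified users leave, access to the sensitive attribute separates fair retraining that settles from fair retraining that can perform arbitrary computation.

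The results concern expected population sizes, exact constraints, and retention probabilities shared by all users. Theorem 1 bounds the total movement but does not give an algorithm for the limit. Theorems 3 and 4 are worst-case statements. They use $s=0$, a prescribed initial population and exact cancellations, and we do not claim that they survive noise. Undecidability for $s>0$, or from the start $n_1=\beta$, remains open.

## References

[1] T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. ICML, 2018.

[2] X. Zhang, M. M. Khalili, C. Tekin, M. Liu. Group retention when using machine learning in sequential decision making: the interplay between user dynamics and fairness. NeurIPS, 2019.

[3] M. B. Zafar, I. Valera, M. Gomez Rodriguez, K. P. Gummadi. Fairness constraints: mechanisms for fair classification. AISTATS, 2017.

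[4] Z. C. Lipton, A. Chouldechova, J. McAuley. Does mitigating ML's impact disparity require treatment disparity? NeurIPS, 2018.

[5] K. Jin, T. Xie, Y. Liu, X. Zhang. Addressing polarization and unfairness in performative prediction. arXiv:2406.16756.

[6] A. K. Menon, R. C. Williamson. The cost of fairness in binary classification. FAT*, 2018.

[7] S. Dean, M. Curmei, L. J. Ratliff, J. Morgenstern, M. Fazel. Emergent specialization from participation dynamics and multi-learner retraining. AISTATS, 2024.

[8] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[9] G. Brown, S. Hod, I. Kalemaj. Performative prediction in a stateful world. AISTATS, 2022.

[10] M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

[11] A. Asiaee, K. Aryan. Fairness under group-conditional prior probability shift: invariance, drift, and target-aware post-processing. arXiv:2602.05144, 2026.

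[12] G. Piliouras, F.-Y. Yu. Multi-agent performative prediction: from global stability and optimality to chaos. EC, 2023.

[13] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[14] C. Moore. Unpredictability and undecidability in dynamical systems. Physical Review Letters 64, 1990.

[15] H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. Journal of Computer and System Sciences 50, 1995.

# Appendix

## A Notation table

| Notation | Description |
|---|---|
| $\beta,\ n_t$ | densities of arrivals and of current users |
| $r,\ s$ | retention after a correct and after an incorrect decision |
| $\Delta X_t$ | $X_{t+1}-X_t$ |
| $N_t,\ W_t,\ C_t$ | $\int n_t,\ \int y\,n_t,\ \int yh_t\,n_t$ |
| $M,\ D$ | label imbalance and group imbalance at a feature value |
| $U_j,\ U$ | $1+r+\dots+r^j$, and $U=U_1$ |

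## B Related Work

Dean et al. [7] use total risk as a potential for unconstrained retraining with changing participation. Our argument for a fixed feasible set is of that kind. It fails for `StatPar` and `EqOpt`, because the previous model can become infeasible. The drift of parity for a fixed classifier is studied in [11].

In performative prediction, retraining converges under strong convexity and weak feedback [8, 9]. Jin et al. [5] design fairness penalties and weights with guarantees of this type, and show that repeated robust optimization can oscillate. Hardt [10] treats strong feedback through regularization or normalization, without fairness constraints. Theorem 1 concerns a specific response model, but it allows the 0-1 loss, hard constraints and arbitrary $s<r$.

Chaos among several learners appears in [12], and the hardness of finding stable points in [13]. In Theorem 4 there is one learner and the response rule is fixed, so the entire program is carried by the data. Embedding computation in dynamical systems is a classical idea [14], and we use the universal network of [15]. The new step is to realize such a network through optimal fair decisions.

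## C Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $r$ and $s$. Put $e_t=n_{t+1}-n_t$, $\rho=(r-s)/2$ and $\kappa=1-(r+s)/2$. Then $\pi_t=1-\kappa+\rho yh_t$. By (2), $N_t\ge1$, and $N_t,W_t,C_t$ are $O(1)$.

We use two observations. First, $e_t=\beta-(1-\pi_t)n_t$ is nonnegative where $h_t=y$. Elsewhere $e_t\le s^t\beta$, because $n_t\ge(1+s+\dots+s^{t-1})\beta$. Therefore

$$yh_te_t\ge-s^t\beta,\qquad yh_te_t\ge|e_t|-2s^t\beta.\tag{4}$$

Second, let $c=\eta(1-r)$ when proving (ii), and $c=0$ when proving (i). By (2), in any set of pairs $(x,k)$ the current mass of each label is at least $c$ times that of the other. So reversing the decision in one direction on a set of mass $\alpha$ lowers $\int yh\,n$ by at most $2(1-c)\alpha$. The same bound holds for rejecting a previously accepted set whose *positives* have mass $\alpha$.

### C.1 A fixed feasible set

The rule $h_t$ is still feasible in round $t+1$. Hence $\Delta C_t\ge\int yh_te_t\ge\|e_t\|-2s^t$, and $\sum_t\|e_t\|=O(1)$.

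### C.2 `StatPar`

**Repair.** Let $\sigma_t\in[-1,1]$ be the mean of $h_t$ under $n_t$, which is the same in every group. On the next population, group $k$ deviates from this mean by

$$V_k=\int_k(h_t-\sigma_t)n_{t+1}=\int_k(h_t-\sigma_t)e_t .$$

As the threshold moves, the group's mean varies continuously from $1$ to $-1$. We can therefore restore the mean $\sigma_t$ by reversing a set of mass $|V_k|/2$ in one direction. Doing this in each group gives a feasible rule for round $t+1$.

Since $|h_t-\sigma_t|=1-\sigma_th_t$, we have $\sum_k|V_k|\le E_t:=\int(1-\sigma_th_t)|e_t|$. Optimality of $h_{t+1}$ gives

$$\Delta C_t\ge\int yh_te_t-(1-c)E_t .$$

By (4),

$$\int yh_te_t-\sigma_t\Delta W_t=\int(1-\sigma_th_t)\,yh_te_t\ge E_t-4s^t .$$

It follows that

$$R_t:=\Delta C_t-\sigma_t\Delta W_t\ge cE_t-4s^t,\qquad \|e_t\|\le\Delta C_t+E_t+2s^t .$$

**Potential.** Let $\bar y=\int y\beta$. Integrating (1) gives

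$$\Delta N_t=-\kappa N_t+\rho C_t+1,\qquad \Delta W_t=-\kappa W_t+\rho\sigma_tN_t+\bar y .$$

Define

$$\Phi_t=\rho N_tC_t-\frac\kappa2\,(N_t^2+W_t^2)+N_t+\bar yW_t.\tag{5}$$

Expand

$$\Delta(NC)_t=N_{t+1}R_t+\sigma_t(N_t+\Delta N_t)\Delta W_t+C_t\Delta N_t,$$

and substitute for $\rho C_t$ and $\rho\sigma_tN_t$ from the two equations before (5). This yields

$$\Delta\Phi_t=\rho N_{t+1}R_t+\Big(1-\frac\kappa2\Big)\big((\Delta N_t)^2+(\Delta W_t)^2\big)+\rho\sigma_t\Delta N_t\Delta W_t .$$

Because $\kappa+\rho=1-s\le1$,

$$\Delta\Phi_t\ge\rho N_{t+1}R_t+\tfrac12\big((\Delta N_t)^2+(\Delta W_t)^2\big).$$

Now $\Phi_t=O(1)$, $R_t+4s^t\ge0$ and $1\le N_{t+1}=O(1)$. Summing over $t$ gives

$$\sum_t(R_t+4s^t)=O(1),\qquad\sum_t\big((\Delta N_t)^2+(\Delta W_t)^2\big)=O(1).$$

If $c>0$, then $\sum_tE_t=O(1/c)$, and so $\sum_t\|e_t\|=O(1/c)$.

**Part (i).** The identity $\sigma_t=(\Delta W_t+\kappa W_t-\bar y)/(\rho N_t)$ shows that $\Delta\sigma$ is square summable. Let $C_k$ and $W_k$ be the contributions of group $k$, and put $R_{k,t}=\Delta C_k(t)-\sigma_t\Delta W_k(t)$.

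On group $k$, the rule $h_{t+1}$ is optimal among that group's rules with mean $\sigma_{t+1}$. Repairing $h_t$ to this mean gives

$$R_{k,t}\ge-4s^t-|\Delta\sigma_t|\,N_k(t+1).$$

Since $\sum_kR_{k,t}=R_t$, each sequence $R_{k,t}$ is square summable. Taking differences of the integrated form of (1) for group $k$ gives

$$\begin{pmatrix}\Delta N_k(t+1)\\ \Delta W_k(t+1)\end{pmatrix}=\begin{pmatrix}1-\kappa&\rho\sigma_t\\ \rho\sigma_t&1-\kappa\end{pmatrix}\begin{pmatrix}\Delta N_k(t)\\ \Delta W_k(t)\end{pmatrix}+\rho\begin{pmatrix}R_{k,t}\\ \Delta\sigma_t\,N_k(t+1)\end{pmatrix}.$$

The matrix has norm at most $1-\kappa+\rho=r<1$, and the last term is square summable. Hence so is $\Delta N_k$.

### C.3 `EqOpt`

Now let $\sigma_t$ be the common mean of $h_t$ over the positives of each group. Let $P_t$ and $\beta^+$ be the masses of current and arriving positives, with group parts $P_k(t)$ and $\beta_k^+$. Let $e_t^\pm$ be the restriction of $e_t$ to label $\pm1$.

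By (4), $V_k:=\int_k(h_t-\sigma_t)e_t^+\ge-2s^t\beta_k^+$. So on the positives of $n_{t+1}$, the mean of $h_t$ in each group is at least $\sigma'=\max(-1,\sigma_t-2s^t)$. Raise each threshold until that mean equals $\sigma'$. This rejects positives of mass at most $V_k/2+s^tP_k(t+1)$.

Since $\sum_kV_k=\int h_te_t^+-\sigma_t\Delta P_t$, optimality and (4) give

$$\Delta C_t\ge\|e_t^-\|+c\|e_t^+\|+(1-c)\,\sigma_t\Delta P_t-O(s^t).\tag{6}$$

We have $P_{t+1}=\bar\pi_tP_t+\beta^+$, where $\bar\pi_t=1-\kappa+\rho\sigma_t\in[0,r]$. Let $G(P)=\kappa P-\beta^+\log P$. Then

$$\rho\sigma_t-G'(P_{t+1})=\bar\pi_t\,\Delta P_t/P_{t+1}.$$

On $[\beta^+,\beta^+/(1-r)]$, the function $G$ varies by $O(1)$ and satisfies $G''\ge(1-r)^2$. Therefore

$$\rho\sigma_t\Delta P_t\ge G'(P_{t+1})\Delta P_t\ge G(P_{t+1})-G(P_t)+\tfrac12(1-r)^2(\Delta P_t)^2 .$$

For $c>0$, summing (6) gives $\sum_t\|e_t\|=O(1/c)$. For $c=0$, it shows that $\|e_t^-\|$ is summable and $\Delta P_t$ is square summable. Also, $P_k(t)-(\beta_k^+/\beta^+)P_t$ is multiplied by $\bar\pi_t\le r$ in each round. Together these prove (i).

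### C.4 Convergence of the decisions

From $e_{t+1}=(\pi_{t+1}-\pi_t)n_{t+1}+\pi_te_t$ we obtain

$$(r-s)\,\beta\,\mathbf 1(h_{t+1}\ne h_t)\le|e_{t+1}|+|e_t| .$$

This gives the second bound in (ii) and (iii). For almost every arrival the decision is thus eventually constant, and $n_t$ tends to $\beta/(1-r)$ or $\beta/(1-s)$ accordingly. Dominated convergence gives the limit of $N_k(t)$. ∎

## D Proof of Lemma 1

For feasible $h$, we have $\int hM=\int hS_\lambda\le\int|S_\lambda|$. This proves the first claim.

By Lyapunov's theorem on the range of a nonatomic vector measure, the pairs $\big(\int h(D-\bar Dn),\int hM\big)$ form a compact convex set. Zero lies in the interior of its first projection. So an optimum exists, and there is a nonvertical supporting line through it. If $\lambda$ is the slope of this line, every solution maximizes $\int hS_\lambda$ over all rules. This proves the second claim. ∎

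## E Proof of Theorem 2

Take three unit intervals $I_+,I_-,I_0$, and let $\varepsilon>0$ be small in terms of $r$ and $s$.

- On $I_\pm$, arrivals have density $1$. The label is $\pm1$ with probability $1-\varepsilon$. Independently, the group is $a$ with probability $(1\pm\varepsilon)/2$.
- On $I_0$, arrivals have density $\varepsilon^2$ and the two labels are equally likely. Three quarters of the positives and one quarter of the negatives are in group $a$.

Decisions and retention ignore the group. So in every round $D=\pm\varepsilon n$ on $I_\pm$, and $D=M/2$ on $I_0$. By (2), $\pm M\ge n/2$ on $I_\pm$, and

$$|\bar D|\le\frac{r}{2-r}\,\varepsilon+O(\varepsilon^2)\le r\varepsilon .$$

Thus $(1-r)\varepsilon n\le\pm(D-\bar Dn)\le2\varepsilon n$ on $I_\pm$.

Let $\lambda$ be a multiplier from Lemma 1. If $\lambda<1/(4\varepsilon)$, then $h=\pm1$ on $I_\pm$. The constraint integral in (3) is then at least $2(1-r)\varepsilon-O(\varepsilon^2)>0$, which is impossible. Hence $\lambda\ge1/(4\varepsilon)\ge4$ in every round.

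On $I_0$ we have $S_\lambda=(1-\lambda/2)M+\lambda\bar Dn$. So $hM<0$ almost everywhere that $|M|>4\varepsilon n$. But if the decision at a point of $I_0$ were eventually constant, then $hM/n$ there would tend to $(r-s)/(2-r-s)>4\varepsilon$. Therefore almost every point of $I_0$ is reversed infinitely often. By the inequality in C.4, the process does not settle. ∎

## F Proof of Theorem 3

We prescribe a sequence of multipliers that encodes the orbit. We show that the parity error of the resulting decisions is periodic and independent of the orbit, and we add users who cancel it. Lemma 1 then shows that the prescribed decisions are the true ones.

### F.1 Cells and forces

A *cell* is a feature value equipped with two affine functions $p(\lambda)=p_0-p_1\lambda$ and $q(\lambda)=q_0-q_1\lambda$, where $p_0,q_0>0$. They specify its arrivals.

- Positives arrive at density $\mu p_0$, with group imbalance ($a$ minus $b$) equal to $\mu p_1/\Lambda$.
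- Negatives arrive at density $\mu q_0$, with group imbalance $-\mu q_1/\Lambda$.

Here $\mu>0$ is any rational number. Once all cells are defined, we choose a rational $\Lambda$ so large that

$$|p_1|/\Lambda\le rp_0/4,\qquad |q_1|/\Lambda\le rq_0/4\tag{7}$$

in every cell. A *block* is a unit interval of cells, indexed by $\xi\in[0,1]$. The feature space consists of finitely many blocks placed side by side.

A cell is in *state* $(u,v)$ if its current positives and negatives are $u$ and $v$ times the arrivals. Acceptance changes the state to $(1+ru,1)$, and rejection changes it to $(1,1+rv)$. Define

$$\text{score}=up(\lambda)-vq(\lambda),\qquad\text{force}=h\,(up_1-vq_1).$$

When $N_a=N_b$, the function $S_{\Lambda\lambda}$ equals $\mu$ times the score. The constraint in (3) then says that the total force is zero.

Every block in this appendix gets a *mirror* block, in which $p,q$ are exchanged and $u,v$ are exchanged. A mirror has the opposite score and the opposite group imbalance. If decisions follow the signs of the scores, it exerts the same force and remains a mirror. Hence $N_a=N_b$ throughout.

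By Lemma 1 and induction, it suffices to find multipliers $\lambda_t$ such that, in every round, almost every score is nonzero and deciding by its sign makes the total force of the original blocks zero.

### F.2 Switches

A *switch* with weights $w^\pm>0$ and endpoints $0<\theta^-<\theta^+$ is the cell defined by

$$Up-q=w^+(\theta^+-\lambda),\qquad Uq-p=w^-(\theta^--\lambda).$$

Both $p$ and $q$ are positive combinations of the two right-hand sides. So both are positive for $\lambda<\theta^-$, and both are negative for $\lambda>\theta^+$.

After a run of exactly $j$ equal decisions, the state is $(U_j,1)$ or $(1,U_j)$. Call the switch *fresh* if $j=1$. The scores give three rules.

- If $\lambda<\theta^-$, the switch **repeats** its last decision.
- If $\lambda>\theta^+$, it **reverses** its last decision.
- If it is fresh and $\theta^-<\lambda<\theta^+$, it is **accepted**.

A *memory* switch has $w^+=w^-=w$, so that $p_1=q_1=w/r$. After a run of length $j$, its force is

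$$+wU_{j-1}\ \text{ if it repeats},\qquad -wU_{j-1}\ \text{ if it reverses}.\tag{8}$$

This does not depend on which decision it holds. Memory switches can therefore carry information without affecting parity.

### F.3 Blocks and schedule

Let $J=2m^2$. Assign to each pair $(i,j)$ two consecutive indices $\ell-1,\ell$ in $\{1,\dots,J\}$, with $\ell$ even. Write $i(\ell),j(\ell)$ for the pair assigned to an index, and arrange that $i(J)=m$.

Write $f_{ij}=\phi_\ell-\phi_{\ell-1}$, where each $\phi_\ell$ is piecewise linear, vanishes at $0$, and has positive slopes. Adding a common linear function makes the slopes as large as we wish. Then

$$F_j(z)=F_j(0)+\sum_{\ell:\,j(\ell)=j}(-1)^\ell\phi_\ell(z_{i(\ell)}).\tag{9}$$

For $\ell=0,\dots,J$, define the levels

$$\mathrm{lo}_\ell=J+3-\ell,\qquad\mathrm{mid}_\ell=2J+5-\ell,\qquad\mathrm{hi}_\ell=3J+7-\ell,\qquad\mathrm{top}=3J+9 .$$

Let $\delta\in(0,\frac14)$ be a small rational. For each $\ell\ge1$, create the blocks below. There is one store $(\ell,\ell')$ for each of the $2m$ indices $\ell'$ with $i(\ell')=j(\ell)$.

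| Block | Weights | $\theta^-$ | $\theta^+$ |
|---|---|---|---|
| store $(\ell,\ell')$ | $w^\pm=\phi_\ell(1)$ | $\mathrm{lo}_\ell+\delta\xi$ | $\mathrm{mid}_{\ell'}+\frac12$ |
| buffer $\ell$ | $w^\pm=1$ | $\mathrm{mid}_\ell+\delta\xi$ | $\mathrm{hi}_\ell+\frac12$ |
| amplifier $\ell$ | $w^+=1$, $w^-$ as below | $\mathrm{lo}_\ell-(2J+4)/w^-$ | $\mathrm{hi}_\ell-\delta\xi$ |

In the amplifier, $w^-=Uq_1-p_1$ is determined by

$$q_1=2m\,\phi_\ell'(\xi)/r,\qquad Up_1=1+q_1.\tag{10}$$

Take the slopes so large that $w^->2(2J+4)$. Then $\mathrm{lo}_\ell-\frac12<\theta^-<\mathrm{lo}_\ell$.

For $\delta=0$ and $\lambda=\mathrm{lo}_\ell$, the amplifier has $p=-q=(2J+4)/(U+1)$. Choose $\delta$ so small that $p>0>q$ on $[\mathrm{lo}_\ell,\mathrm{lo}_\ell+\delta]$. For multipliers in this interval, amplifier $\ell$ is accepted in every state.

An *epoch* with input $z\in[0,1]^m$ consists of $T=6(J+1)$ rounds. Put $\zeta_\ell=z_{i(\ell)}$ and $\hat\zeta_\ell=\phi_\ell(\zeta_\ell)/\phi_\ell(1)$, with $\zeta_0=\hat\zeta_0=0$. The multipliers are as follows.

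1. For $\ell=0,\dots,J$, *read step* $\ell$ has two rounds, with multipliers $\mathrm{mid}_\ell+\delta\zeta_\ell$ and $\mathrm{top}$.
2. Then, for $\ell=0,\dots,J$, *write step* $\ell$ has four rounds, with multipliers $\mathrm{hi}_\ell-\delta\zeta_\ell$, $\ \mathrm{lo}_\ell+\delta\hat\zeta_\ell$, $\ \mathrm{top}$ and $\mathrm{top}$.

To define the initial population, put all switches in state $(U,1)$ and apply the decisions of one epoch with input $z(0)$, ignoring forces. The actual epochs then have inputs $z(1),z(2),\dots$.

### F.4 The decisions

Every step ends with $\mathrm{top}$, so all switches are fresh when a step begins. We follow each kind of block using the rules of F.2.

**Buffer $\ell$.** Read step $\ell-1$ accepts it and then rejects it. The first round of read step $\ell$ therefore accepts exactly the cells $\xi<\zeta_\ell$. This is the output promised in the theorem.

The whole block then reverses once in that step, once in each later read step, and three times in each of the write steps $0,\dots,\ell-1$. In all other rounds of these steps it repeats. The number of reversals, $1+(J-\ell)+3\ell$, is odd. So the buffer enters write step $\ell$ with the cells $\xi>\zeta_\ell$ accepted.

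In write step $\ell$ and every later write step, all its cells are accepted, accepted, rejected and accepted.

**Amplifier $\ell$.** Each read step accepts it and then rejects it. Each write step before $\ell$ reverses it, accepts it, and reverses it twice. It therefore enters write step $\ell$ accepted.

The first round of that step accepts exactly the cells $\xi<\zeta_\ell$. The second accepts all cells, by the choice of $\delta$. The last two rounds reject and accept all cells. In later write steps, all cells are accepted, accepted, rejected and accepted.

**Store $(\ell,\ell')$.** Each write step before $\ell$ reverses it, accepts it, and reverses it twice. The first round of write step $\ell$ therefore rejects it. The second accepts exactly the cells $\xi<\hat\zeta_\ell$, which have total weight $\phi_\ell(\zeta_\ell)$.

From then until read step $\ell'$ of the next epoch, the block only repeats or reverses as a whole. It reverses $2+3(J-\ell)+2\ell'$ times, a number with the parity of $\ell$. So it enters that step with accepted weight $\phi_\ell(\zeta_\ell)$ if $\ell$ is even, and $\phi_\ell(1)-\phi_\ell(\zeta_\ell)$ if $\ell$ is odd. That step and all later read steps accept it and then reject it.

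By (9), the stores $(\cdot,\ell')$ enter read step $\ell'$ with total accepted weight $F_{i(\ell')}(z)$ plus a constant. This is the new epoch's $\zeta_{\ell'}$ plus a constant.

### F.5 The forces

We compute forces up to terms that depend only on the position of the round within the epoch. Fix a step with index $\ell\ge1$, and put

$$\zeta=\zeta_\ell,\qquad\psi=2m\,\phi_\ell(\zeta)=r\int_0^\zeta q_1\,d\xi,$$

where $q_1$ belongs to amplifier $\ell$.

Only the blocks in the tables below contribute. Any other block is of one of two kinds. Either its states and decisions are independent of the input, or it is a memory block whose cells all repeat or all reverse in each round, in which case (8) applies. For the same reason, no block contributes in the steps with index $0$.

In read step $\ell$, the repeating weight in the first round is $\zeta$ plus a constant in the stores, and $1-\zeta$ in the buffer. Formula (8) gives the following.

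| Round | stores $(\cdot,\ell)$ | buffer $\ell$ |
|---|---|---|
| 1 | $2\zeta$ | $-2\zeta$ |
| 2 | $-r\zeta$ | $r\zeta$ |

In write step $\ell$, the buffer cells $\xi>\zeta$ repeat in round 1 and the others reverse. The whole buffer repeats in round 2. All cells of the stores $(\ell,\cdot)$ reverse in round 1. In round 2, store cells of total weight $\psi$ reverse and the rest repeat. Formula (8) gives the buffer and store columns below.

| Round | buffer $\ell$ | amplifier $\ell$ | stores $(\ell,\cdot)$ |
|---|---|---|---|
| 1 | $-2\zeta$ | $2\zeta$ | $0$ |
| 2 | $-r\zeta$ | $r\zeta+2\psi$ | $-2\psi$ |
| 3 | $r^2\zeta$ | $-r^2\zeta-r\psi$ | $r\psi$ |
| 4 | $0$ | $0$ | $0$ |

For the amplifier column, compare the force of a cell when $\xi<\zeta$ with its force when $\xi>\zeta$, using (10).

- In round 1 the forces are $+1$ and $-1$.
- In round 2 the states are $(U_2,1)$ and $(1,U)$, and the cell is accepted. The difference is $rUp_1+rq_1=r(1+2q_1)$.
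- In round 3 the states are $(U_3,1)$ and $(U,1)$, and the cell is rejected. The difference is $-r^2Up_1=-r^2(1+q_1)$.
- In round 4 the states agree.

Integrating the differences over $[0,\zeta]$ gives the column.

Every row of both tables sums to zero. Hence the total force of the switches is a rational $T$-periodic sequence, which can be computed from one epoch.

### F.6 Cancelling the periodic force

Consider a block with $p=1-\lambda$ and $q=\gamma(1-\lambda)$, where $U_{T-2}<\gamma<U_{T-1}$. All scheduled multipliers exceed $1$, so the block is accepted exactly when $u<\gamma v$. It therefore cycles through the $T$ states

$$(1,U),\ (U_1,1),\ \dots,\ (U_{T-1},1).$$

Its force vector over one cycle is affine in $\gamma$, and the coefficient of $\gamma$ is $(-U,-1,\dots,-1,+1)$. At a $T$-th root of unity $\omega\ne1$, the Fourier transform of this coefficient is $-r+2\omega^{T-1}\ne0$. So for all but finitely many $\gamma$, the force vector has no vanishing Fourier coefficient at any such $\omega$. Fix a rational $\gamma$ with this property.

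The cyclic shifts of the force vector, together with the constant vector, span $\mathbb Q^T$. The sum of all the shifts is constant. Hence every vector in $\mathbb Q^T$ is a *positive* rational combination of shifts plus a constant $\chi$.

Each term of this combination is realized by a block of the above kind, with $p,q$ scaled and a suitable initial state. The constant is realized by a block with $q=1+\chi\lambda$, a large constant $p$, and initial state $(1,1)$. That block is always accepted and has force $\chi$.

We add such blocks to cancel the sequence from F.5. The total force is now zero in every round, as F.1 requires. All densities are piecewise linear with rational data, and (2) holds. By (7), the arrival densities of all four pairs $(k,y)$ are bounded away from zero, so Assumption 1 holds. ∎

## G Proof of Theorem 4

**The map.** Let $\operatorname{sat}$ clip each coordinate to $[0,1]$. We use the following result of Siegelmann and Sontag [15]. From $\mathcal M$ one can compute a rational matrix $A$, a rational vector $\mathbf c$, and a rational starting point $\mathbf y(0)$ in the unit cube such that the orbit

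$$\mathbf y(\tau+1)=\operatorname{sat}(A\mathbf y(\tau)+\mathbf c)$$

has a coordinate $\mathbf y_1$ that signals halting. If $\mathcal M$ does not halt, this coordinate is always $0$. Otherwise it is $0$ until some time at which it equals $1$.

Define $o(0)=\mathbf y(0)$ and $o(\tau+1)=A\operatorname{sat}(o(\tau))+\mathbf c$. Then $\operatorname{sat}(o(\tau))=\mathbf y(\tau)$, and $o(\tau)$ stays in a computable box. Rescale this box to the unit cube, and append a last coordinate with $z_m(0)=1$ and $z_m(\tau+1)=1-\mathbf y_1(\tau)$.

The resulting map has the form required by Theorem 3. Its last coordinate equals $1$ until it first equals $0$, and this happens if and only if $\mathcal M$ halts. Apply the construction of Appendix F.

Since $i(J)=m$, every scheduled multiplier is at least $\mathrm{lo}_J+\delta$ until the *critical round*. This is the second round of write step $J$ in the first epoch with $z_m=0$. Its scheduled multiplier is $\mathrm{lo}_J$.

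**The trigger.** Put $w=m\phi_J(1)$ and $\theta=\mathrm{lo}_J+\delta/2$. Add two blocks without mirrors, and choose $\Lambda$ so that (7) also holds for them.

- Block $Q$ has $p=1+w(\theta-\lambda)$, $q=1-r$ and state $(1,1/(1-r))$. Rejection preserves this state, and the score in it is $w(\theta-\lambda)$.
- Block $Q'$ has $p=1+w\lambda$, a large constant $q$, and initial state $(1,1)$. It is rejected at all multipliers in $[\mathrm{lo}_J,\mathrm{top}]$.

While both are rejected, their group imbalances cancel, and so do their forces.

On $Q$ we also place the *bulk* of the population. It consists of positives of group $b$, arriving at density $1$, and negatives of group $a$, arriving at density $1-r$. They start in the same state as the rest of $Q$. While $Q$ stays rejected, both are present at density $1$, so they contribute nothing to $M$ or $D$.

All other users have total mass $O(\mu)$ at all times. Here and below the implied constants are computable and independent of $\mu$. In particular, $\beta_a/\beta_b=1-r+O(\mu)$. Assumption 1 still holds.

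**If $\mathcal M$ does not halt.** Then $Q$ is always rejected, and the analysis of Appendix F applies unchanged. So $N_a(t)=N_b(t)$ for all $t$. The switches reverse infinitely often, so by the inequality in C.4 the process does not settle.

**If $\mathcal M$ halts.** The same analysis applies up to the critical round. In that round, use the multiplier $\mathrm{lo}_J+\delta/4$. This has two effects.

- Block $Q$ is accepted, which raises the force by $2w$.
- A quarter of each of the $2m$ stores $(J,\cdot)$, and of each of their mirrors, reverses instead of repeating. This lowers the force by $2\cdot\frac14\cdot4m\,\phi_J(1)=2w$.

No other decision changes. By Lemma 1, this is the unique one-shot decision.

We claim that, for small $\mu$, accepting everyone is the unique decision in every later round. Suppose $Q$ was accepted in the previous round. Its bulk now has positives at density at least $1+r$ and negatives at density $1-r$. Hence

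$$\bar D\le-r+O(\mu)\le-r/2,\qquad M\ge2r-O(\mu)\ \text{ on }Q.$$

Outside $Q$, inequality (7) gives $|D|\le rn/4$, so $D-\bar Dn\ge rn/4$. Therefore $S_{-8/r}\ge-n+2n>0$ there.

On $Q$, the function $D-\bar Dn$ is constant. Its integral over the whole feature space is zero, so this constant is $O(\mu)$. Thus $S_{-8/r}\ge2r-O(\mu)>0$ on $Q$ as well.

Accepting everyone is feasible, so Lemma 1 and induction prove the claim. The population then converges geometrically, with

$$N_a(t)\to1-r+O(\mu),\qquad N_b(t)\to\frac1{1-r}+O(\mu).$$

A sufficiently small rational $\mu$ gives all the stated bounds. ∎
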